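# Policy Gradient Methods Cannot Secure the Value of a Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exponential lower bounds for policy gradient methods in competitive reinforcement learning (zero-sum stochastic games). These methods find a minimax policy in polynomially many episodes if the opponent learns at a prearranged rate. We show that without such cooperation they cannot efficiently secure even the value of the game, whatever the update rule. There are win-or-lose games with $S$ states, a uniform initial distribution and a constant effective horizon in which the learner has a sure win, yet loses 99% of its episodes for $e^{\Omega(S)}$ updates. This holds with exact policy gradients, and even with exact Monte Carlo action values. For learners that use only trajectories and total returns, as REINFORCE does, an oblivious opponent forces a number of episodes exponential in the horizon. Bootstrapping removes the obstruction. Given temporal-difference action values, a simple gradient method secures the value in all but polynomially many rounds, and its last iterate is nearly minimax against any opponent that eventually best-responds.

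## 1 Introduction

Agents that compete with other agents are often trained by policy gradient methods. An agent can run these methods alone, with no model of the game and no view of its opponent's actions. Daskalakis, Foster and Golowich (2020) gave this practice its first finite-sample guarantee. They showed that when two such learners play a zero-sum stochastic game, one much more slowly than the other, the slow learner approaches a minimax policy within polynomially many episodes.

As those authors note, the players must agree on their learning rates beforehand. A competitor has no reason to keep such an agreement. In matrix games the learner is protected regardless, because online gradient descent *secures the value*: its average loss against any opponent is at most the value of the game plus a vanishing term (Zinkevich, 2003). In stochastic games, value-based methods offer the same protection (Brafman and Tennenholtz, 2002; Tian et al., 2021). One might expect policy gradient to offer it too, perhaps after adding optimism, momentum or a better parameterization.

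In this paper we show that no such modification suffices. Our lower bounds restrict only the information that the learner uses, so they apply to all update rules at once. The hard games satisfy all the assumptions that Daskalakis et al. place on the game. We also identify information that does suffice.

| Feedback in each round | Cost of securing the value |
|---|---|
| Exact gradients and advantages | $e^{\Omega(S)}$ rounds (Theorem 1a) |
| Exact Monte Carlo action values | $e^{\Omega(S)}$ rounds (Theorem 1b) |
| One trajectory and its total return | Exponential in the horizon (Theorem 2) |
| The entire objective function | NP-hard (Theorem 3) |
| Exact temporal-difference action values | Polynomial (Theorem 4) |

In single-agent tabular problems, Monte Carlo and temporal-difference evaluation have the same limit. The second and last rows show that in competition they are exponentially separated, even with unlimited data in each round.

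The lower bounds have a common source. Policy gradients do not change when a constant is added to all action values at a state. The learner's guarantee, on the other hand, consists of an upper bound on the value at each state. An opponent can exploit this difference to show the learner true gradients that say nothing about its minimax policy.

## 2 Preliminaries

We use the model of Shapley (1953). A game has $S$ states, $A$ actions for the *learner*, and $B$ actions for the *opponent*. The initial state is drawn from $\rho$. When actions $(a,b)$ are played at state $s$, the learner pays the opponent $R(s,a,b)\in[-1,1]$, and the game moves to $s'$ with probability $P(s'\mid s,a,b)$. With the remaining probability, which is always at least $\zeta>0$, the episode stops. The total payment is the *return*, and $1/\zeta$ is the effective horizon.

Policies $x$ and $y$ of the two players assign action distributions $x_s$ and $y_s$ to each state. We write $V_s(x,y)$ and $V_\rho(x,y)$ for the expected return from $s$ and from $\rho$. We write $Q^{x,y}(s,a)$ for the expected return from $s$ when the learner's first action is $a$, and set $\mathrm{Adv}^{x,y}(s,a)=Q^{x,y}(s,a)-V_s(x,y)$. Both $|V_s|$ and $|Q|$ are at most $1/\zeta$.

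**Minimax value.** By Shapley's theorem, the game has a value $V^\star_s$ from each state, and the learner has a policy $x^\star$ with

$$\sum_a x^\star_s(a)\Big(R(s,a,b)+\sum_{s'}P(s'\mid s,a,b)V^\star_{s'}\Big)\le V^\star_s\quad\text{for all }s,b. \tag{1}$$

We set $V^\star_\rho=\sum_s\rho(s)V^\star_s$.

**Visitation measures.** Let $d^{x,y}(s)$ be the expected number of visits to $s$, so that $\sum_s d^{x,y}(s)\le1/\zeta$. The performance difference lemma (Kakade and Langford, 2002) states that

$$V_\rho(x',y)-V_\rho(x,y)=\sum_s d^{x',y}(s)\,\langle x'_s-x_s,\;Q^{x,y}(s,\cdot)\rangle. \tag{2}$$

The same identity holds for the opponent.

The bound of Daskalakis et al. for accuracy $\epsilon$ is polynomial in $S,A,B,1/\zeta,1/\epsilon$ and a mismatch coefficient $C_{\mathcal G}\le1/\min_s\rho(s)$. All our hard games have $C_{\mathcal G}\le2S$, so their difficulty does not come from states that are hard to reach.

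## 3 Independent Learning Without Cooperation

**Protocol.** In round $i$, the learner selects $x^{(i)}$, the opponent selects $y^{(i)}$, and the learner receives feedback. Its *loss* is $V_\rho(x^{(i)},y^{(i)})$, and its regret against the value is

$$\mathrm{Reg}_K=\sum_{i=1}^K\big(V_\rho(x^{(i)},y^{(i)})-V^\star_\rho\big).$$

An *i.i.d.* opponent draws each $y^{(i)}$ independently from a fixed distribution. An *informed* opponent may see $x^{(i)}$ before choosing, as a best responder does. For a deterministic learner with exact feedback, a deterministic informed opponent is equivalent to a sequence fixed in advance.

A round may also represent a large batch of episodes. We then allow the opponent to choose a *mixture* $\mu$, from which it draws a fresh policy in each episode. The loss $V_\rho(x,\mu)$ and the visitation measure $d^{x,\mu}$ are averages over $y\sim\mu$.

**Feedback.** We consider five models.

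- *First-order feedback* consists of the exact quantities $V_\rho(x,y)$, $d^{x,y}$ and $\mathrm{Adv}^{x,y}$. For any differentiable parameterization $w\mapsto x$, these determine the Fisher matrix and the gradient
$$\nabla_wV_\rho=\sum_{s,a}d^{x,y}(s)\,\mathrm{Adv}^{x,y}(s,a)\,\nabla_w x_s(a).$$
The model therefore covers the exact versions of projected, softmax and natural policy gradient, extragradient and optimistic methods, Adam, TRPO and PPO. Each gradient evaluation counts as a round.

- A *Monte Carlo critic* reports $V_\rho(x,\mu)$, $d^{x,\mu}$ and
$$Q^{\rm MC}(s,a)=\mathbb E_{y\sim\mu}\big[d^{x,y}(s)Q^{x,y}(s,a)\big]\big/d^{x,\mu}(s).$$
This is the mean reward-to-go following a visit to $(s,a)$. It determines the gradient of $V_\rho(\cdot,\mu)$ and the Monte Carlo state values.

- *Return feedback* consists of the states and the learner's actions in one episode, together with the return. The REINFORCE estimator (Williams, 1992), in the form analyzed by Daskalakis et al., uses only these data.

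- *Full-objective feedback* consists of first-order feedback and the transition kernel induced by $y$. By (2), it determines the entire function $V_\rho(\cdot,y)$.

- A *temporal-difference critic* reports $Q^{\rm TD}=Q^{x,\bar y}$, where
$$\bar y_s=\mathbb E_{y\sim\mu}\big[d^{x,y}(s)\,y_s\big]\big/d^{x,\mu}(s).$$
At unvisited states we use the unweighted average. This is the solution of the Bellman equation for the pooled one-step transitions, which is what batch TD(0) computes (Sutton, 1988).

**Our question.** For each kind of feedback, we ask:

> *Can the learner guarantee $\mathrm{Reg}_K\le\epsilon K$ after polynomially many rounds, whatever the opponent does?*

**Challenges.** Two facts suggest a positive answer. First, Daskalakis et al. prove that $V_\rho(\cdot,y)$ is gradient dominated for every $y$. A learner that loses more than the value against $y$ therefore always has a substantial descent direction. Second, the known hardness results for adversarial opponents concern regret against the best policy in hindsight. They do not apply to our weaker benchmark, which is attainable when individual rewards are observed. A lower bound must exhibit an opponent who wins persistently while concealing how it wins.

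## 4 Main Results

Our first result concerns games whose return is 1 if the opponent wins and 0 otherwise.

**Theorem 1.** *Let $S$ be a multiple of 6 and let $0<\zeta\le1/100$. There is a family of games with $S$ states, $A=2$, $B=(S+2)^2$, uniform $\rho$, returns in $\{0,1\}$ and $V^\star_\rho=0$ with the following property. Fix $K$ and any learner, possibly randomized, that receives either*

*(a) first-order feedback, or*

*(b) the reports of a Monte Carlo critic.*

*Then there are a game in the family and an informed opponent such that, with probability at least $1-Ke^{-S/18}$, the learner's loss is at least $1-32\zeta$ in each of the first $K$ rounds. The opponent uses one policy per round in case (a), and an equal mixture of two policies in case (b).*

We note several consequences.

- Take $\zeta=1/3200$. Two cooperating policy gradient learners solve these games to constant accuracy in $\mathrm{poly}(S)$ episodes. Against our opponent, the learner loses 99% of its episodes for exponentially many rounds, although it has a policy that never loses.

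- The opponent is always within $32\zeta$ of a best response. So an error of $32\zeta$ in the inner maximization can leave an error of $1-32\zeta$ in the learner's policy, for every first-order outer method. In case (a), this happens while gradient dominance holds in every round.

- Standard tabular methods fail *forever*. Consider a deterministic learner whose next policy is the same at all states whenever its past policies and feedback have been. This includes the tabular forms of the methods listed in Section 3, started from the uniform policy with any step-size schedule. The proof gives a single six-state game in which every such learner has loss at least $1-32\zeta$ in every round.

- In case (b), $Q^{\rm MC}(s,a)$ is the same number for all $s$ and $a$. The policy gradient is exactly zero, and the critic cannot distinguish any two states.

For randomized learners, Theorem 1 requires the opponent to see the current policy. The next two results need only an i.i.d. opponent.

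**Theorem 2.** *Let $L,m\ge2$ be integers and let $\zeta\in(0,1)$. For every learner with return feedback and every $K\le m^L/2$, there are a game with $S=3L$, $A=2m$, $B=72$ and $\min_s\rho(s)\ge1/(2S)$, and an i.i.d. opponent, such that*

$$\mathbb E[\mathrm{Reg}_K]\ge\tfrac14(1-\zeta)^{2(L-1)}K.$$

With $m=2$ and $\zeta=1/L$, the average regret is at least $1/30$ for $2^{1/\zeta-1}$ episodes. Thus no algorithm built on this REINFORCE estimator extends the polynomial guarantee of Daskalakis et al. to arbitrary opponents.

More generally, let $\zeta\le1/2$ and $\epsilon<1/16$, and take $L=\lceil\zeta^{-1}\log_{16}(1/(4\epsilon))\rceil$. Since $1-\zeta\ge4^{-\zeta}$, average regret $\epsilon$ requires

$$K>\tfrac12\,(4\epsilon)^{-\log_2(A/2)/(4\zeta)}.$$

For $\epsilon\le\zeta$, the exponent is optimal up to a constant factor.

**Proposition 1.** *Let $A\ge2$ and $\epsilon\in(0,1]$. There is a learner with return feedback that achieves $\mathbb E[\mathrm{Reg}_K]\le\epsilon K$, for $K=S\cdot(2/(\zeta\epsilon))^{O(\log A/\zeta)}$, against every opponent that does not see its current policy.*

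Higher derivatives do not lead to an efficient method either.

**Theorem 3.** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time learner with full-objective feedback guarantees $\mathbb E[\mathrm{Reg}_K]\le K/200$ with $K=\mathrm{poly}(S)$. This holds for games with $A=2$, $B=O(S^2)$, $\zeta=1/2$ and uniform $\rho$, against i.i.d. opponents.*

The proofs are in Appendix A.

**Overview of techniques.** In each hard game, the learner has a secret safe choice $\theta_s$ at every state. The opponent controls the transitions, but can profit only from unsafe choices. The following form of reward shaping (Ng, Harada and Russell, 1999) explains why this restriction is hard to detect.

**Lemma 1.** *Let $\mathcal M$ be a Markov decision process with positive stopping probabilities, and let $\theta$ be a deterministic policy. Let $\mathcal M'$ have the same transitions and the rewards $\mathrm{Adv}^\theta_{\mathcal M}(s,a)$. Then action $\theta_s$ has reward zero at $s$ in $\mathcal M'$, and every policy $x$ satisfies*

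$$Q^x_{\mathcal M'}(s,a)=Q^x_{\mathcal M}(s,a)-V^\theta_{\mathcal M}(s).$$

*In particular, $x$ has the same advantages in both processes.*

*Proof.* The new reward is $r(s,a)+\sum_{s'}P(s'\mid s,a)V^\theta_{\mathcal M}(s')-V^\theta_{\mathcal M}(s)$. Substituting shows that the claimed expression solves the Bellman equation for $x$ in $\mathcal M'$, whose solution is unique. ∎

The opponent can therefore display the gradients of an arbitrary decision process, up to scale, whatever $\theta$ is. This leads to Theorem 3.

For Theorem 1, the opponent must also keep winning while disguising the visitation measure and the loss. It makes the advantages recommend the learner's *less likely* action at every state. This advice depends only on the learner's policy, so it conveys nothing. It happens to be correct at about half the states, which is enough to satisfy gradient dominance. The opponent routes play to some of those states and wins there.

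For Theorem 2, the opponent biases a single reward, at the learner's first mistake. The return then reveals that a mistake occurred, but not where. Episodes that start late or stop early would reveal the location, and we cancel both signals exactly.

## 5 Discussion

### 5.1 Toward Safe Policy Gradient Methods

The learners in Theorem 1 lack state values that satisfy a Bellman equation. We now show that such values suffice. The algorithm below uses them only to decide whether and where to take a gradient step. It is an extreme form of the "win or learn fast" principle of Bowling and Veloso (2002), with a learned threshold for losing.

**Algorithm 1.** Given $\epsilon\in(0,1]$, set $\eta=\zeta^3\epsilon/(2A)$ and $N=\lceil8A/(\zeta^4\epsilon^2)\rceil$. Start with any policy $x$ and with *levels* $\ell(s)=-1/\zeta$. In each round:

1. Play $x$, receive $Q=Q^{\rm TD}$, and set $V(s)=\langle x_s,Q(s,\cdot)\rangle$ for all $s$.
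2. Choose $s$ maximizing $V(s)-\ell(s)$. If this maximum is at most $\epsilon$, change nothing.
3. Otherwise take a *step* at $s$: replace $x_s$ by the Euclidean projection of $x_s-\eta Q(s,\cdot)$ onto the simplex. After every $N$-th step at $s$, raise $\ell(s)$ by $\zeta\epsilon/2$.

**Theorem 4.** *Against any opponent, including informed opponents that use mixtures, Algorithm 1 takes at most $M=45SA/(\zeta^6\epsilon^3)$ steps in total. In every other round its loss is at most $V^\star_\rho+\epsilon$. Hence $\mathrm{Reg}_K\le\epsilon K+2M/\zeta$.*

The algorithm stores $O(SA)$ numbers. No mismatch coefficient appears because the critic is exact at every state.

A learner that moves only finitely often is eventually slower than any opponent, so no agreement about timescales is needed. Call an opponent *$\tau$-responsive* if, whenever the learner keeps one policy for $\tau$ consecutive rounds, the opponent plays an $\epsilon$-best response in at least one of them.

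**Corollary 1.** *Against a $\tau$-responsive opponent, Algorithm 1 satisfies $\max_yV_\rho(x^{(i)},y)\le V^\star_\rho+2\epsilon$ in all but at most $M\tau$ rounds. In particular, its final policy satisfies this bound. The algorithm does not need to know $\tau$.*

For self-play we add *probing*. A player keeps a main policy, governed by Algorithm 1, and a probe policy. In each round, independently with probability $\lambda$, it plays the probe policy and updates it by a projected step of size $\eta'$ at every state. Algorithm 1 ignores these rounds. The maximizing player does the same with rewards negated.

**Corollary 2.** *Suppose both players use this method. Each privately chooses an accuracy in $(0,\epsilon]$, a probability $0<\lambda\le\zeta^2\epsilon/16$, and a step size $0<\eta'\le\zeta^3\epsilon/(4k)$, where $k$ is its number of actions. Almost surely the main policies are eventually constant, and their final values satisfy*

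$$\max_{y'}V_s(x,y')-\min_{x'}V_s(x',y)\le4\epsilon\quad\text{for every }s.$$

*The expected number of rounds in which the main policies violate this bound is polynomial in $S,A,B,1/\zeta$ and the reciprocals of the chosen parameters.*

Neither player is assigned a role, so this method is strongly independent in the sense of Daskalakis et al., given exact critics. The proofs are in Appendix B.

Practical critics often interpolate between the two evaluations that we separate. This leaves the following question.

**Open Problem 1.** *How long can the rollouts of a multi-step temporal-difference critic be, relative to $1/\zeta$, before securing the value requires exponentially many rounds?*

### 5.2 Related Work

**Independent learning.** Following Daskalakis et al., symmetric methods with last-iterate guarantees were developed by Wei et al. (2021) and Cai et al. (2023), among others. These methods maintain bootstrapped value estimates, and their equilibrium guarantees assume that both players run the prescribed algorithm. Sayin and Cetiner (2022) allow unequal learning rates, under a condition relating their ratio to the discount factor. Corollary 1 assumes only that the opponent eventually exploits a fixed policy.

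**Securing the value.** With individual rewards observed and the opponent's actions hidden, Tian et al. (2021) obtain $\widetilde O(K^{2/3})$ regret in polynomial time. Liu et al. (2026) obtain $\widetilde O(\sqrt K)$ with an inefficient algorithm; see also Appel and Kosoy (2025). To our knowledge, ours are the first exponential lower bounds for this benchmark in tabular games. The monotone levels and the bounded number of updates in Algorithm 1 resemble delayed Q-learning (Strehl et al., 2006).

**Adversarial transitions.** Regret against the best policy in hindsight is computationally and statistically hard to control (Even-Dar et al., 2004; Tian et al., 2021; Liu, Wang and Jin, 2022; Foster et al., 2023). Theorem 2 borrows the randomly relabeled combination lock of Tian et al. Theorem 3 borrows the use of 3-SAT from Even-Dar et al. In those works the comparator need only do well on average against the given opponent. Here it must be safe against every opponent, and that safety must not reveal it. Theorem 1 is a resisting-oracle argument in the style of Nemirovski and Yudin (1983), in which every answer is realized by an opponent in one fixed game.

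**Return feedback.** In tabular single-agent problems, returns suffice for polynomial learning (Efroni et al., 2021), even with adversarial rewards (Cohen et al., 2021). Jia et al. (2025) show that, under coverage assumptions, outcome feedback and stepwise feedback are polynomially equivalent. Theorem 2 and the algorithm of Tian et al. together show that this equivalence fails in competition.

### 5.3 Future Directions

Our lower bounds concern the feedback models of Section 3. They do not apply to actor-critic methods that bootstrap from sampled transitions, and it would be useful to know which of those methods secure the value. Our positive results assume exact critics.

Two narrower questions also remain. Theorem 3 rules out efficient first-order learners that randomize privately, assuming $\mathsf{NP}\ne\mathsf{RP}$, but we do not know their query complexity. Theorem 2 lets the opponent end an episode, as Shapley's model permits, and it does not cover games whose stopping probability is the same everywhere.

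## A Proofs from Section 4

### A.1 Proof of Theorem 1

**The games.** Fix $\theta\in\{0,1\}^S$. The learner's actions are 0 and 1. An action of the opponent specifies one *order* for each action of the learner. An order is a state, *quit*, or *strike*. If the learner plays $a$ at $s$, the order for $a$ is executed:

- If it is a state, the reward is 0. The game moves there with probability $1-\zeta$ and otherwise stops.
- If it is *quit*, the game stops with reward 0.
- If it is *strike*, the game stops with reward $\mathbf 1\{a\ne\theta_s\}$.

Rewards are nonnegative and the policy $\theta$ never pays, so $V^\star_\rho=0$. By randomizing its orders, the opponent can prescribe, separately for each $(s,a)$, transition probabilities of total mass $\alpha$ and a strike probability $\beta$, provided that

$$\frac{\alpha}{1-\zeta}+\beta\le1. \tag{3}$$

**Forging the feedback.** Given $x$, let $m_s$ be its more likely action at $s$, with ties resolved as 0. Let $z_s=x_s(1-m_s)\le1/2$, and define

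$$\psi_x(s,m_s)=\frac{z_s}{1-z_s},\qquad\psi_x(s,1-m_s)=-1.$$

Then $|\psi_x|\le1$ and $\langle x_s,\psi_x(s,\cdot)\rangle=0$. Call $s$ *wrong* if $m_s\ne\theta_s$. Set $v=1-8\zeta$.

**Lemma 2.** *Let $U$ be a set of $S/6$ wrong states. Suppose that the numbers $W(s)$ and $c(s)$ satisfy*

- *$W(s)=v$ and $c(s)=\zeta v$ for $s\in U$;*
- *$v/2\le W(s)\le(1-24\zeta)v$ and $|c(s)|\le\zeta v$ for $s\notin U$.*

*Then there is a policy $y$ such that, for all $s$ and $a$,*

$$Q^{x,y}(s,a)=W(s)+c(s)\psi_x(s,a),\qquad d^{x,y}(s)=12/S.$$

*Proof.* Let $\overline W$ be the average of $W$ over all states, and let $\kappa=1-\overline W/(2v)$. Since $v/2\le\overline W\le v$, we have $1/2\le\kappa\le3/4$.

*States outside $U$.* After action $a$ at $s\notin U$, the game stays at $s$ with probability $11/12$. It moves to a uniform state of $U$ with probability

$$p(s,a)=\frac{W(s)/12+c(s)\psi_x(s,a)}{v}.$$

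The opponent never strikes. The assumptions give $0\le1/24-\zeta\le p(s,a)\le1/12-\zeta$, so (3) holds.

*States in $U$.* Here the safe action is $\theta_s=1-m_s$. After it, the game stays at $s$ with probability $1-\zeta$. After action $m_s$, the game stays at $s$ with probability $\alpha_s$ and the opponent strikes with probability $\beta_s$, where

$$\alpha_s=\frac{\kappa-(1-\zeta)z_s}{1-z_s},\qquad\beta_s=v\big(1+\zeta\psi_x(s,m_s)-\alpha_s\big).$$

Since $z_s\le1/2\le\kappa\le1-\zeta$, we have $0\le\alpha_s\le\kappa\le3/4$, and hence $\beta_s\ge0$. Condition (3) holds because

$$\frac{\alpha_s}{1-\zeta}+\beta_s\le v(1+\zeta)+\frac34\Big(\frac1{1-\zeta}-v\Big)\le1-7\zeta+\frac34(9.02\,\zeta)\le1.$$

*Values.* We compute the expected reward plus the expected continuation value $W$ for each action.

- At $s\notin U$, action $a$ gives $\frac{11}{12}W(s)+p(s,a)v$.
- At $s\in U$, action $1-m_s$ gives $(1-\zeta)v$.
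- At $s\in U$, action $m_s$ gives $\alpha_sv+\beta_s$.

Each expression equals $W(s)+c(s)\psi_x(s,a)$, whose average under $x_s$ is $W(s)$. So $W$ solves the Bellman equation of $(x,y)$, and the formula for $Q^{x,y}$ follows.

*Visits.* A state outside $U$ is never entered from another state. Thus $d(s)=1/S+\frac{11}{12}d(s)$, which gives $d(s)=12/S$. The expected number of moves from this state into $U$ is

$$\frac{12}S\cdot\frac{W(s)}{12v}=\frac{W(s)}{Sv}.$$

Including the initial state, the probability of ever reaching $U$ is therefore $\frac16+\sum_{s\notin U}\frac{W(s)}{Sv}=\overline W/v$, and the state reached is uniform on $U$. At $s\in U$, the game stays with probability $z_s(1-\zeta)+(1-z_s)\alpha_s=\kappa$ and otherwise stops. Hence

$$d(s)=\frac6S\cdot\frac{\overline W}v\cdot\frac1{1-\kappa}=\frac{12}S.\qquad∎$$

**The opponent.** Call $x$ *far* from $\theta$ if it has at least $S/3$ wrong states. If $x$ is not far, the opponent quits everywhere. Otherwise it chooses disjoint sets $U_1,U_2$ of $S/6$ wrong states each. Let $w=(1-24\zeta)v$, and note that $w\ge1-32\zeta$.

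In case (a), apply Lemma 2 with $U=U_1$, taking $W=w$ and $c=\zeta v$ outside $U_1$. The feedback is

$$V_\rho=(1-20\zeta)v,\qquad d\equiv12/S,\qquad\mathrm{Adv}=\zeta v\,\psi_x. \tag{4}$$

In case (b), apply Lemma 2 with $U=U_1$, taking

$$(W,c)=\big((1-48\zeta)v,\,-\zeta v\big)\text{ on }U_2,\qquad(W,c)=(w,0)\text{ outside }U_1\cup U_2.$$

This is allowed because $48\zeta\le1/2$. Obtain a second policy by exchanging $U_1$ and $U_2$, and mix the two equally. They have the same visitation measure, so $Q^{\rm MC}$ is the average of their action values. The feedback is

$$V_\rho=w,\qquad d\equiv12/S,\qquad Q^{\rm MC}\equiv w. \tag{5}$$

In both cases the loss is at least $1-32\zeta$, and the feedback does not depend on $\theta$.

**Conclusion.** Fix the learner's random seed. Let $\bar x^{(1)},\bar x^{(2)},\dots$ be the policies it selects when it always receives (4), or always receives (5), according to the case. Draw $\theta$ uniformly, independently of the seed. The number of wrong states of $\bar x^{(i)}$ is binomial with parameters $S$ and $1/2$. By Hoeffding's inequality, it is below $S/3$ with probability at most $e^{-S/18}$.

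Thus, with probability at least $1-Ke^{-S/18}$, the first $K$ of these policies are all far from $\theta$. On this event, induction shows that they are the policies actually played. Averaging gives a fixed $\theta$ for which the same probability bound holds over the seed. ∎

For the claim about standard tabular methods, take $S=6$ and $\theta=(0,0,0,1,1,1)$. A policy that is the same at all states has three wrong states, so it is far. Its feedback is also the same at all states. The induction therefore continues forever.

### A.2 Proof of Theorem 2

**The games.** Write $\gamma=1-\zeta$ and fix $\theta\in[m]^L$. A state is a pair $(h,j)$, with *layer* $h\in[L]$ and *label* $j\in\mathbb Z_3$. The distribution $\rho$ spreads mass $1/2$ uniformly over layer 1 and mass $1/2$ uniformly over the other states.

The learner chooses a guess $g\in[m]$ and a sign $p$. The opponent chooses signs $r_0,r_1$, labels $j_0,j_1$ and a bit $e$, so $B=72$.

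- If $g=\theta_h$, the reward is $p\,r_0$ and the next label is $j_0$.
- If $g\ne\theta_h$, the reward is $r_1$ and the next label is $j_1$.

If $e=1$ or $h=L$, the game stops. Otherwise it stops with probability $\zeta$ and moves to layer $h+1$ with probability $\gamma$. Guessing $\theta_h$ with a uniform sign makes every expected reward zero, so $V^\star_\rho\le0$.

**The opponent.** Before each episode, draw independent uniform $u_2,\dots,u_{L+1}\in\mathbb Z_3$ and independent Bernoulli($\zeta$) *marks* $e_1,\dots,e_{L-1}$. Set $e_L=1$ and $\tau_h=\min\{t\ge h:e_t=1\}$. Define

$$\beta(L)=1,\qquad\beta(t)=-\gamma^{2(L-t)-1}\quad(t<L).$$

The *charge* $\sigma$ of state $(h,j)$ is 1 if $h=1$. Otherwise it is the representative of $j-u_h$ in $\{-1,0,1\}$. At this state the opponent plays

$$e=e_h,\qquad j_0=\sigma+u_{h+1},\qquad j_1=u_{h+1},$$

with $r_0$ a uniform sign and $r_1$ an independent sign of mean $\sigma\beta(\tau_h)$. For each draw of the offsets and marks, this is a stationary policy. A correct guess preserves the charge, and a wrong guess sets it to zero.

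**Early stopping reveals nothing.** Let $h_0$ and $h_1$ be the first and last layers of an episode. Backward induction using

$$\mathbb E\beta(\tau_t)=\zeta\beta(t)+\gamma\,\mathbb E\beta(\tau_{t+1})$$

gives $\mathbb E\beta(\tau_t)=\gamma^{2(L-t)}$.

An episode that reaches layer $t<L$ ends there in one of two ways. Either $e_t=1$, which has probability $\zeta$, or $e_t=0$ and the game stops by chance, which has probability $\gamma\zeta$. The contributions of these events to the mean of $\beta(\tau_t)$ cancel:

$$\zeta\beta(t)+\gamma\zeta\,\mathbb E\beta(\tau_{t+1})=0.$$

Consequently,

$$\mathbb E[\beta(\tau_{h_1})\mid h_0,h_1]=\mathbf 1\{h_1=L\}. \tag{6}$$

**The law of the feedback.** Each new label is the new charge plus a fresh uniform offset. We may therefore generate the labels as independent uniform variables and carry the charge as a hidden variable. The initial charge $\sigma_0$ equals 1 if $h_0=1$, and is uniform on $\{-1,0,1\}$ otherwise.

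Given $h_0$, the labels, $\sigma_0$, the marks and the stopping coins are mutually independent. The last two determine $h_1$, and the learner's policy acts on the visible states. It follows that the state-action trajectory has a law independent of $\theta$. Conditional on this trajectory, $\sigma_0$ keeps its distribution given $h_0$ and remains independent of the marks. The marks are conditioned only on $(h_0,h_1)$.

Now condition also on $\sigma_0$ and the marks. The rewards are then independent signs. All are fair, except the reward at the first wrong guess, if there is one. If that guess occurs in layer $h$, its reward has mean $\sigma_0\beta(\tau_h)$. Moreover $\tau_h=\tau_{h_1}$, since no mark lies in $[h,h_1)$.

The law of the reward vector is affine in this one mean. By (6), averaging over $\sigma_0$ and the marks replaces the mean by $\mathbf 1\{h_0=1,\ h_1=L\}$.

Call an episode *complete* if $h_0=1$ and $h_1=L$. This has probability $q=\gamma^{2(L-1)}/2$ under every policy. Call it a *hit* if it is complete and all guesses are correct. We have shown that, given the trajectory, the return is distributed as

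- 1 plus a sum of $L-1$ fair signs, if the episode is complete and not a hit;
- a sum of $h_1-h_0+1$ fair signs, otherwise.

In particular, the expected return of episode $i$ is $q-\Pr(\text{episode }i\text{ is a hit})$.

**Conclusion.** Consider the reference experiment that uses the first return distribution for every complete episode. It does not depend on $\theta$. Draw $\theta$ uniformly, and couple the real and reference experiments up to and including the trajectory of the first hit. Each reference episode is a hit with probability $qm^{-L}$. After a first hit, each real episode is a hit with probability at most $q$. Hence, for $i\le K$,

$$\Pr(\text{episode }i\text{ is a hit})\le qm^{-L}+(i-1)q^2m^{-L}\le qKm^{-L}\le q/2.$$

Thus $\mathbb E[\mathrm{Reg}_K]\ge qK/2$ on average over $\theta$, and therefore for some $\theta$. ∎

### A.3 Proof of Proposition 1

Let $H=\lceil2\zeta^{-1}\ln(16/(\zeta\epsilon))\rceil$. Replace the return by zero on episodes with more than $H$ moves. This changes every expected return by at most $(1-\zeta)^H(H+1/\zeta)\le\epsilon/8$.

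Let $X$ be the set of policies whose probabilities are multiples of $1/n$, where $n=\lceil8A/(\zeta^2\epsilon)\rceil$. Then $\ln|X|\le SA\ln(n+1)$. Some member of $X$ is within $A/n$ of $x^\star$ in $\ell_1$ at every state. By (1) and (2), its loss is always at most $V^\star_\rho+\epsilon/8$.

In each round, play the uniform policy with probability $\lambda=\zeta\epsilon/8$. This costs at most $\epsilon/4$ per round in expectation. In such a round, estimate the truncated loss of each $x\in X$ by the truncated return times $\lambda^{-1}\prod_t\big(A\,x_{s_t}(a_t)\big)$. In other rounds, use the estimate zero and play a sample from exponential weights on $X$, run on these estimates.

The estimates are unbiased and bounded in absolute value by $G=HA^H/\lambda$. Exponential weights has regret at most $G\sqrt{2K\ln|X|}$ on losses in $[-G,G]$ (Cesa-Bianchi and Lugosi, 2006). Adding the errors gives

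$$\mathbb E[\mathrm{Reg}_K]/K\le5\epsilon/8+G\sqrt{2\ln|X|/K}.$$

Taking $K=\lceil15G^2\ln|X|/\epsilon^2\rceil$ proves the claim. ∎

### A.4 Proof of Theorem 3

We use the following theorem of Håstad (2001). For formulas whose clauses each have three literals on distinct variables, and for every fixed $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $1/8-\delta$ fraction of the clauses. Take $\delta=1/40$, so that this fraction is $1/10$. We may assume that the formula has $n\ge1600$ variables.

**The games.** There are $n$ variable states and $n$ root states, and $\rho$ is uniform. Suppose $\theta$ is a satisfying assignment, extended by zero on the roots. For each learner action $a\in\{0,1\}$, the opponent specifies a number $r\in\{-1,0,1\}$ and either a state or *quit*. The reward is $r$ if $a\ne\theta_s$, and $\min(r,0)$ otherwise. If a state is named, the game moves there with probability $1/2$. In all other cases it stops. Thus $\zeta=1/2$, $B=9(S+1)^2$ and $V^\star_\rho\le0$.

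**The opponent.** For a clause $C$ on variables $i_1,i_2,i_3$, define a decision process $\mathcal M_C$ as follows.

- From each root, both actions lead to $i_1$ with probability $1/2$.
- At $i_1$ and $i_2$, the action that falsifies the literal leads to the next variable with probability $1/2$.
- At $i_3$, the falsifying action has reward 1.

All other rewards and transition probabilities are zero. All values of $\mathcal M_C$ lie in $[0,1]$.

Let $F_C(x)$ be the value of $x$ from $\rho$ in $\mathcal M_C$. View $x$ as a product distribution over assignments. Episodes that start at a root give

$$F_C(x)\ge\tfrac1{16}\Pr_{a\sim x}(a\text{ violates }C). \tag{7}$$

Under $\theta$, only $i_2$ and $i_3$ can have nonzero value, so $0\le F_C(\theta)\le1/n$.

Let $y_C$ produce the transitions of $\mathcal M_C$, with expected rewards $\mathrm{Adv}^\theta_{\mathcal M_C}(s,a)$ at the variables and $-2(1/n-F_C(\theta))$ at the roots. These rewards lie in $[-1,1]$ and are nonpositive when $a=\theta_s$, so $y_C$ exists.

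The roots have zero advantages in $\mathcal M_C$ and are never entered from another state. Lemma 1 therefore shows that every $x$ has the same advantages against $y_C$ as in $\mathcal M_C$, and that

$$V_\rho(x,y_C)=F_C(x)-F_C(\theta)-\big(1/n-F_C(\theta)\big)=F_C(x)-1/n. \tag{8}$$

So the full-objective feedback can be computed exactly, in polynomial time, from $C$ and $x$ alone. No knowledge of $\theta$ is needed. The opponent plays $y_C$ for an independent uniform clause in each round.

**The reduction.** Given a formula, simulate the learner with this feedback for $K$ rounds, rejecting if it exceeds its time bound. Pick a uniform round and sample an assignment from that round's policy. Accept if the assignment violates less than a $1/10$ fraction of the clauses.

If the formula is satisfiable, (7), (8) and the regret guarantee bound the expected violated fraction by $16(1/200+1/n)\le0.09$. By Markov's inequality, we accept with probability at least $1/10$. If every assignment violates at least a $1/10$ fraction, we never accept. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

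## B Proofs from Section 5.1

We use the standard bound for projected gradient descent (Zinkevich, 2003). On a simplex with $k$ vertices, with constant step size $\eta$ and losses in $[-1/\zeta,1/\zeta]^k$, the regret over any $n$ consecutive updates is at most

$$\frac1\eta+\frac{\eta kn}{2\zeta^2}. \tag{9}$$

### B.1 Proof of Theorem 4

We first reduce to an opponent that uses one policy per round. Averaging the flow equations of $(x,y)$ over $y\sim\mu$ gives

$$d^{x,\mu}(s')=\rho(s')+\sum_{s,a,b}d^{x,\mu}(s)\,x_s(a)\,\bar y_s(b)\,P(s'\mid s,a,b).$$

This is the flow equation of $(x,\bar y)$, which has a unique solution. So $(x,\mu)$ and $(x,\bar y)$ have the same expected number of visits to each $(s,a,b)$, and hence the same loss. We may thus treat the round as one played against $\bar y$. In particular, $V(s)=V_s(x,\bar y)$.

We claim that $\ell(s)\le V^\star_s$ for all $s$ at all times. This holds initially. Suppose it has held so far, and consider a step at $s$. Put $\Delta=V(s)-\ell(s)>\epsilon$. By the choice of $s$, every state $s'$ satisfies

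$$V(s')-V^\star_{s'}\le V(s')-\ell(s')\le\Delta.$$

The Bellman equation for $Q$, together with (1), now gives $\langle x^\star_s,Q(s,\cdot)\rangle\le V^\star_s+(1-\zeta)\Delta$. Since $\langle x_s,Q(s,\cdot)\rangle=\ell(s)+\Delta$, we obtain

$$\langle x_s-x^\star_s,\,Q(s,\cdot)\rangle\ge\ell(s)-V^\star_s+\zeta\epsilon. \tag{10}$$

The level $\ell(s)$ is constant during the $N$ steps at $s$ that precede an increase. By (9) and the choice of $\eta$ and $N$, the left side of (10) averages at most $\zeta\epsilon/2$ over those steps. Hence $\ell(s)+\zeta\epsilon/2\le V^\star_s$, and the increase preserves the claim.

Each level therefore rises at most $4/(\zeta^2\epsilon)$ times. The total number of steps is at most

$$SN\Big(\frac4{\zeta^2\epsilon}+1\Big)\le\frac{45SA}{\zeta^6\epsilon^3}.$$

In a round without a step,

$$V_s(x,\bar y)\le\ell(s)+\epsilon\le V^\star_s+\epsilon\quad\text{for every }s. \tag{11}$$

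A round with a step contributes at most $2/\zeta$ to the regret. ∎

### B.2 Proof of Corollary 1

Divide time into at most $M$ finite blocks, each ending with a step, followed by one infinite block. The policy is constant within a block. A block longer than $\tau$ begins with $\tau$ rounds without a step. In one of them the opponent plays an $\epsilon$-best response, so (11) gives $\max_yV_\rho(x,y)\le V^\star_\rho+2\epsilon$. The remaining blocks contain at most $M\tau$ rounds. ∎

### B.3 Proof of Corollary 2

We analyze the minimizing player; the other case is symmetric. Theorem 4 applies to the rounds in which this player does not probe. Its steps therefore divide time into at most $M+1$ blocks as above, where $M$ is computed from its own accuracy.

Let $\lambda$ and $\eta'$ be the parameters of the maximizing player, and put $n=\lceil8/(\eta'\zeta\epsilon)\rceil$. Starting at the beginning of a block, divide all future rounds into consecutive *segments*, each ending at its $n$-th probe by the maximizing player. Call such a probe a *collision* if the minimizing player also probes in that round. Call a segment *good* if it has at most $\zeta^2\epsilon n/8$ collisions.

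Segments depend only on fresh probing coins, so they are i.i.d. Each is good with probability at least $1/2$, by Markov's inequality. By Wald's identity, the time $Z$ until the end of the first good segment has conditional expectation at most $2n/\lambda$.

Suppose the block lasts more than $Z$ rounds, and let $x$ be its main policy. Fix any opponent policy $y^\circ$. Within the good segment, write $y^t$ for the probe policies and $Q^t$ for the maximizing player's action values. Each term $\langle y^\circ_s-y^t_s,Q^t(s,\cdot)\rangle$ is at least $-2/\zeta$. Removing the collisions from the regret bound (9) gives, for each state $s$,

$$\sum_{t\text{ not a collision}}\langle y^\circ_s-y^t_s,\,Q^t(s,\cdot)\rangle\le\frac1{\eta'}+\frac{\eta'Bn}{2\zeta^2}+\frac{\zeta\epsilon n}4\le\frac{\zeta\epsilon n}2.$$

There are at least $n/2$ rounds in this sum, and all are played against $x$. Apply (2) for the maximizing player from an arbitrary initial state $s_0$. The weights $d^{x,y^\circ}$ are the same in all these rounds and sum to at most $1/\zeta$. So in at least one of them,

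$$V_{s_0}(x,y^\circ)-V_{s_0}(x,y^t)\le\epsilon.$$

The minimizing player takes no step in that round, so (11) gives $V_{s_0}(x,y^\circ)\le V^\star_{s_0}+2\epsilon$.

This holds for every $s_0$ and $y^\circ$. A block whose main policy violates the bound therefore lasts at most $Z$ rounds, and the expected total length of such blocks is at most $2(M+1)n/\lambda$. In particular, the final block satisfies the bound almost surely. Adding the symmetric bound for the maximizing player completes the proof. ∎
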